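# Reaching the Corner of the ROC Curve: Training and Testing Asymmetries for General Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear classifier trained with a convex loss and one ratio of misclassification costs is usually best suited to a different ratio. Bach, Heckerman and Horvitz (2004) quantified this mismatch at extreme ratios for the square and erf losses on Gaussian mixtures, and left a limiting case open. We determine the mismatch for the hinge loss and for two large families of smooth losses, on light-tailed classes that need not be Gaussian mixtures. The support vector machine reaches the corner of the ROC curve at a positive training asymmetry, where its true positive rate vanishes with exponent 1/4 for all Gaussian mixtures with distinct class means. We also compute the next term of the expansion in the open limiting case. Finally, we prove that the mismatch cannot be removed: no convex loss of polynomial growth keeps the two asymmetries even polynomially related on two fixed Gaussian problems.

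## 1 Introduction

When false positives are much more expensive than false negatives, it is common to reweight the two classes in a convex training objective. For unrestricted classifiers, calibration theory justifies this practice (Scott, 2012). For linear classifiers, Bach, Heckerman and Horvitz (2004, 2006), henceforth BHH, showed that the weights used in training can be far from the costs for which the result is optimal. Their expansions (Propositions 3 and 4 of the 2004 report) treat two losses chosen for their closed forms. They do not cover the logistic loss or the support vector machine (SVM), and they give no information when two projected variances coincide.

Later work has concentrated on the trained coefficients. Owen (2007) found the limiting slope of infinitely imbalanced logistic regression. Sei (2013) treated other link functions by an extreme-value rescaling, and Glasserman and Li (2021) and Jin et al. (2024) treated further losses. Qiao and Zhang (2013) studied the intercepts of the SVM and of distance-weighted discrimination (DWD; Marron et al., 2007). The SVM is also known to become constant under severe imbalance (Rifkin et al., 1999; Chang et al., 2026). To our knowledge, the expansions of BHH remain the most precise results on the testing asymmetry itself.

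In Section 3.1, we locate the decision boundary at extreme asymmetries for three kinds of losses. In Section 3.2, we deduce one expansion of the testing asymmetry that contains both results of BHH, after a correction to the second. In Section 3.3, we treat their limiting case. In Section 3.4, we drop the regularity assumptions on the loss and show that a mismatch is unavoidable. Proofs are in the appendices.

## 2 Problem overview

We consider classifiers $\operatorname{sign}(w^\top x+b)$ on $\mathbb R^d$, in the population setting and without regularization. The two classes have probabilities $p_\pm>0$, laws $P_\pm$, expectations $E_\pm$, means $\mu_\pm$ and covariances $\Sigma_\pm$. We assume $m=\mu_+-\mu_-\ne0$. We write $[t]_+=\max\{t,0\}$, and $\psi$ for the standard normal distribution function.

### 2.1 Class conditional densities

We assume that $P_\pm$ have everywhere positive densities. We also assume that, for some $k>1$ and every $a\neq0$,
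$$-\log P_\pm(a^\top x>t)\sim\frac1k\Big(\frac{t}{\sigma_\pm(a)}\Big)^k\qquad(t\to\infty),\tag{1}$$
where $0<\sigma_\pm(a)<\infty$. We set $\sigma_\pm(0)=0$ and require the sets $\{\sigma_\pm\le1\}$ to be strictly convex.

Finite Gaussian mixtures with means $\mu_\pm^i$ and nonsingular covariances $\Sigma_\pm^i$ satisfy these assumptions, with $k=2$ and $\sigma_\pm(a)^2=\max_i a^\top\Sigma^i_\pm a$. For general $k$, so do finite mixtures of densities proportional to $\exp(-\|\Sigma^{-1/2}(x-\mu)\|^k/k)$.

### 2.2 Costs and loss functions

A *loss* is a convex function $\phi\ge0$ of at most polynomial growth, differentiable at $0$ with $\phi'(0)<0$. We let $h=-\phi'$, using the right derivative. For a *training asymmetry* $\gamma\in(0,1)$, the classifier minimizes
$$F(w,b)=E_-\phi(-w^\top x-b)+\rho\,E_+\phi(w^\top x+b),\qquad \rho=\frac{\gamma p_+}{(1-\gamma)p_-}.$$
Rescaling the argument of $\phi$ does not change the classifier. We call a loss *regular* if it is one of the following.

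- **Type I (smooth minimum).** The loss is $C^1$ and, for some $\kappa,h_0>0$ and $\lambda\ge0$, as $\varepsilon\downarrow0$,
$$h(1-\varepsilon)=(h_0+o(1))\varepsilon^\kappa,\qquad h(1+\varepsilon)=-(\lambda h_0+o(1))\varepsilon^\kappa.$$
Examples are the square loss $\frac12(1-t)^2$, the squared hinge loss $\frac12[1-t]_+^2$ and Huberized hinge losses.

- **Type II (no minimum).** The loss is $C^1$, $h>0$, and $h$ is $C^1$ for large $t$. The functions $h(-t)$ and $\eta(t)=-th'(t)/h(t)$ are positive for large $t$ and regularly varying at $+\infty$. Moreover, the following limit exists in $[0,\infty]$:
$$R=\lim_{t\to\infty}\frac{\eta(t)}{(kL(t))^{1/k}},\qquad\text{where } L(t)=\log\frac{h(-t)}{h(t)}.$$
The logistic loss has $\eta\sim L=t$. The erf loss ($h(t)=\psi(-t)$) and the probit loss have $\eta\sim2L\sim t^2$. These three have $R=\infty$. DWD has $\phi(t)=1/(4t)$ for large $t$, so $\eta=2$ and $R=0$.

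- **Hinge loss.** The loss is $\phi(t)=[1-t]_+$, which gives the SVM.

### 2.3 ROC analysis

Let $u(\gamma)$ and $v(\gamma)$ be the false and true positive rates. The ROC curve consists of these points together with $(0,0)$ and $(1,1)$. For a *testing asymmetry* $\beta\in(0,1)$, minimizing the cost $\beta p_+(1-v)+(1-\beta)p_-u$ amounts to maximizing $v-Su$, where
$$S=\frac{p_-}{p_+}(\beta^{-1}-1).$$
We say that $\gamma$ and $\beta$ are *matched* if $(u(\gamma),v(\gamma))$ maximizes $v-Su$ over the curve. We say that $\gamma$ is *ROC-consistent* if it is matched with some $\beta$.

BHH define $\beta(\gamma)$ through the tangent, by $S=dv/du$. At an ROC-consistent point with a tangent, this is the matched value. As they note, it has no decision-theoretic meaning at other points.

## 3 Relating the two asymmetries

We study the corner $(0,0)$. The other corner follows by exchanging the classes.

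### 3.1 Optimal classifiers near the corner

We say that the path has *critical asymmetry* $\gamma_c$, *direction* $a_0\ne0$ and *rate* $\tau=\tau(\gamma)$ if the region classified as positive can be written as
$$\{x: a_\gamma^\top x\ge\tau_\gamma\},\qquad\text{with } a_\gamma\to a_0\text{ and }\tau_\gamma\sim\tau\to\infty\text{ as }\gamma\downarrow\gamma_c.$$
The next three propositions are proved in Appendix A.

**Proposition 1 (type I).** *We have $\gamma_c=0$ and $\tau=\big(h_0/(\rho h(-1))\big)^{1/\kappa}$. The direction $a_0$ is the slope of the unique affine function $\xi(x)$ that minimizes*
$$\frac{1}{\kappa+1}E_-\big([\xi]_+^{\kappa+1}+\lambda[-\xi]_+^{\kappa+1}\big)-E_+\xi.\tag{2}$$

**Proposition 2 (type II).** *We have $\gamma_c=0$. If $R>0$, then $\tau=\eta(t_\rho)$, where $L(t_\rho)=\log(1/\rho)$, and*
$$a_0=\arg\max\big\{a^\top\mu_+-\log E_-e^{a^\top x}\ :\ \sigma_-(a)\le R\big\}.$$
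*If $R=0$, then $\tau=(k\log(1/\gamma))^{1/k}$ and $a_0=\arg\max\{a^\top m:\sigma_-(a)\le1\}$.*

Some of these directions are known. The square loss gives $a_0=\Sigma_-^{-1}m$, as in BHH. The case $R=\infty$ gives Owen's exponential tilt, which is also BHH's direction for the erf loss. The case $\lambda=0$ of Eq. (2) parallels the deformed exponential families of Sei (2013).

For $R<\infty$ a different mechanism appears: the rare misclassified negatives impose a hard constraint on the direction. When $k=2$, the transition occurs at log-normal decay. For instance, a bounded $h$ equal to $e^{-\log^2t}$ for large $t$ has $R=\sqrt2$.

**Proposition 3 (hinge loss).** *The function $f(a)=E_-[1+a^\top(x-\mu_+)]_+$ has a unique minimizer $a_0\neq0$, and $\rho_c=f(a_0)\in(0,1)$. Let $\gamma_c=\rho_cp_-/(p_++\rho_cp_-)$. For $\gamma\le\gamma_c$, the solution is $(w,b)=(0,-1)$. Above $\gamma_c$, the path has direction $a_0$ and rate*
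$$\tau=\frac{\sigma_+(a_0)}2\Big(k\log\frac1{\gamma-\gamma_c}\Big)^{1/k}.$$
*In particular, $v(\gamma)=(\gamma-\gamma_c)^{2^{-k}+o(1)}$.*

The constant phase is the known degeneracy of the SVM, and $\rho_c$ is the zonoid depth of $\mu_+$ in $P_-$ (Koshevoy and Mosler, 1997). What is new is the behavior just above $\gamma_c$. For Gaussian mixtures the exponent is $1/4$, whatever the dimension and the parameters.

### 3.2 Expansion of the testing asymmetry

From now on we write $\sigma_\pm=\sigma_\pm(a_0)$. See Appendix B for the proof of the following result.

**Proposition 4 (regular losses).** *Let $\phi$ be regular and let $A=(\sigma_-^{-k}-\sigma_+^{-k})/k$.*

*(a) If $A<0$, then no $\gamma>\gamma_c$ close enough to $\gamma_c$ is ROC-consistent.*

*(b) If $A>0$, then every small $\beta$ is matched with some $\gamma$, and all such $\gamma$ tend to $\gamma_c$ from above as $\beta\to0$. Along matched pairs with $\gamma\downarrow\gamma_c$,*
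$$\log\Big(\frac{p_-}{p_+}(\beta^{-1}-1)\Big)=A\tau^k+o(\tau^k).\tag{3}$$

*(c) Suppose also that the classes are Gaussian mixtures, and that $\phi$ is the erf loss or is piecewise polynomial with finitely many pieces. Then the tangent value $\beta(\gamma)$ exists for all $\gamma>\gamma_c$ near $\gamma_c$ and satisfies Eq. (3), whatever the sign of $A$. If $A>0$, all these $\gamma$ are ROC-consistent.*

Table 1 lists the resulting laws. For the square loss, part (c) is Proposition 3 of BHH (2004). For the erf loss, it gives $2\log^2(1/\gamma)(\sigma_-^{-2}-\sigma_+^{-2})$. This corrects their Proposition 4, in which the logarithm is not squared.

| Loss | Leading term of $\log S$ when $A>0$ | Leading term for two Gaussians with common covariance $\Sigma$ |
|---|---|---|
| square | $A\,(2\rho)^{-k}$ | $1/(2\rho)$ |
| erf, probit | $A\,(2\log\frac1\gamma)^k$ | $2\log\frac1\gamma$ |
| logistic | $A\,(\log\frac1\gamma)^k$ | $\log\frac1\gamma$ |
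| DWD, any $R=0$ | $\big(1-(\sigma_-/\sigma_+)^k\big)\log\frac1\gamma$ | $\Delta\,(2\log\frac1\gamma)^{1/2}$ |
| hinge | $2^{-k}\big((\sigma_+/\sigma_-)^k-1\big)\log\frac1{\gamma-\gamma_c}$ | $\Delta\,(\frac12\log\frac1{\gamma-\gamma_c})^{1/2}$ |

Table 1: Testing asymmetry near the corner. The values of $A$ and $\sigma_\pm$ depend on the loss through $a_0$. The last column follows from Proposition 5, with $\Delta^2=m^\top\Sigma^{-1}m$.

For the SVM on Gaussian mixtures with $A>0$, the best training asymmetry for a small testing asymmetry $\beta$ is therefore
$$\gamma=\gamma_c+\beta^{\,4\sigma_-^2/(\sigma_+^2-\sigma_-^2)+o(1)}.$$
Training with $\gamma=\beta$ returns the constant classifier.

### 3.3 The limiting case

We now take Gaussian mixtures with $\sigma_+=\sigma_-=\sigma$, the case left open by BHH. It occurs whenever all components share one covariance matrix, as in kernel density estimates with a common bandwidth. Let $I_\pm=\{i:a_0^\top\Sigma^i_\pm a_0=\sigma^2\}$.

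In general, the answer involves a first correction $a_1$ to the direction. For the hinge loss, we set $a_1=0$. For the four losses below, let $X=(x,1)$ and $\xi_0=a_0^\top x+\alpha_0$, where $\alpha_0$ is fixed by $E_-G(\xi_0)=1$. We define
$$\binom{a_1}{\alpha_1}=-\big(E_-[G'(\xi_0)XX^\top]\big)^{-1}\big(E_-[G_1(\xi_0)X]+\omega E_+[\xi_0X]\big).\tag{4}$$

| Loss | $G(\xi)$ | $G_1(\xi)$ | $\omega$ |
|---|---|---|---|
| square | $\xi$ | $0$ | $1/2$ |
| squared hinge | $[\xi]_+$ | $0$ | $1/2$ |
| logistic | $e^\xi$ | $0$ | $0$ |
| erf | $e^\xi$ | $(\xi-\xi^2/2)e^\xi$ | $0$ |

**Proposition 5 (limiting case).** *Assume one of the following:*

*(i) $\phi$ is the square, squared hinge, logistic, erf or hinge loss;*

*(ii) $\phi$ is any regular loss, and all components indexed by $I_+$ and $I_-$ have the same covariance. In this case, set $a_1=0$.*

*Let $B=B_+-B_-$, where*
$$B_\pm=\max_{i\in I_\pm}\Big(\frac{a_0^\top\mu^i_\pm}{\sigma^2}+\frac{a_1^\top\Sigma^i_\pm a_0}{\sigma^4}\Big).$$
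*Then all conclusions of Proposition 4 hold with $B$ in place of $A$, and with $B\tau+o(\tau)$ as the right-hand side of Eq. (3).*

For two single Gaussians and the square, logistic or erf loss, we have $a_0=\Sigma_-^{-1}m$ and
$$B=1-\frac{\omega}{\sigma^4}\,a_0^\top(\Sigma_+-\Sigma_-)\Sigma_-^{-1}(\Sigma_+-\Sigma_-)a_0.\tag{5}$$
Two losses with the same limiting direction can thus fall in opposite regimes. Take $d=2$, $m=(0.5,0)$, $\Sigma_-=I$, and $\Sigma_+$ with unit variances and correlation $0.8$. The erf loss has $B=1$, so its extreme classifiers are ROC-consistent. The square loss has $B=-0.28$, so its extreme classifiers are not.

BHH (2004) suggest that the mismatch should vanish when the Bayes classifier is linear. The last column of Table 1 shows that this fails for every listed loss except the logistic loss. For the square loss, this reflects the familiar difference between the intercepts of least squares and discriminant analysis (Hastie et al., 2001).

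### 3.4 No loss removes the mismatch

One might hope that some irregular loss aligns the two asymmetries. Two one-dimensional problems rule this out. In dimension one, a classifier with $w>0$ is a threshold rule $\{x\ge z\}$. The slope $S$ that defines $\beta(\gamma)$ is then the ratio of the positive to the negative density at $z$.

**Proposition 6 (arbitrary losses).** *Let $\phi$ be any loss, regular or not. Let $P_-=N(0,1)$ and $P_+=N(1,\sigma^2)$. There are no constants $0<c<C$ such that, for both $\sigma=1$ and $\sigma=2$ and all small $\gamma$,*
$$w\neq0\quad\text{and}\quad\gamma^{C}\le\beta(\gamma)\le\gamma^{c}.$$

The proof, in Appendix C, shows that the problem with $\sigma=2$ forces $h$ to decay very slowly, and that such slow decay is incompatible with the problem with $\sigma=1$.

## 4 Conclusion

We have obtained the relation between extreme training and testing asymmetries for the SVM and for two families of smooth losses, under a tail condition on the classes. We have also computed the deciding term in the limiting case of BHH, and shown that no convex loss of polynomial growth avoids the mismatch. This supports their advice to search over training asymmetries even when the testing costs are known. Our results do not cover finite samples, losses of exponential growth, or the doubly degenerate case $A=B=0$.

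## A Proofs for the optimal classifiers

We write $s=w^\top x+b$ for the score, $\theta=(a,\alpha)$, and $\xi=a^\top x+\alpha$. The positive constants $c,C,N$ may change from line to line. By convexity, $h$ has polynomial growth.

### A.1 Preliminaries

The first lemma is a standard form of epi-convergence (Rockafellar and Wets, 1998, Chapter 7).

**Lemma 1.** *Let $J_n$ and $J$ be finite convex functions on a Euclidean space, and let $\mathcal C$ be closed and convex with nonempty interior. Suppose that $J_n\to J$ on the interior of $\mathcal C$, that $J_n\to\infty$ outside $\mathcal C$, and that $J$ has a unique minimizer $\theta_0$ on $\mathcal C$. Then any minimizers $\theta_n$ of $J_n$ tend to $\theta_0$.*

*Proof.* Suppose that $\|\theta_n-\theta_0\|>\delta$ along a subsequence. Choose an interior point $p$ with $\|p-\theta_0\|<\delta$ such that $J(p)<J(\theta)$ for all $\theta\in\mathcal C$ on the sphere $\|\theta-\theta_0\|=\delta$. The segment $[p,\theta_n]$ meets this sphere at a point $\theta_n'$ with $J_n(\theta_n')\le J_n(p)$. We may assume that $\theta_n'\to\theta'$.

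For $0<r<1$, the point $q_r=(1-r)\theta'+rp$ equals $(1-r)\theta_n'+rp_n$ with $p_n\to p$. Pointwise convergence of convex functions is locally uniform on open sets, so $\limsup J_n(q_r)\le J(p)$. Hence all $q_r$ lie in $\mathcal C$, and so does $\theta'$. The $q_r$ are then interior points, and $J(q_r)\le J(p)$. Letting $r\to0$ contradicts the choice of $p$. ∎

**Lemma 2.** *For every loss, $F$ has a minimizer. If a minimizer has $w\ne0$, then it is unique and depends continuously on $\rho$ at that value. For $C^1$ losses, $w\neq0$ always holds.*

*Proof.* The densities are positive, $\phi\ge0$ and $\phi(-\infty)=\infty$. So the convex function $F$ tends to infinity along every ray, and it has a minimizer.

Let $s,s'$ be optimal scores, with $s$ nonconstant. By equality in Jensen's inequality and continuity, for every $x$, $\phi$ is affine between $s(x)$ and $s'(x)$, and between their negatives. Since $\phi$ is not affine and is differentiable at $0$, there is a $t_0\ne0$ near which it is not affine. Thus $s-t_0$ and $s'-t_0$ never have strictly opposite signs, which gives $s'-t_0=r(s-t_0)$ for a constant $r$. Likewise $s'+t_0=r'(s+t_0)$. Comparing slopes and then intercepts gives $r=r'=1$. Continuity follows from Lemma 1.

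If $\phi$ is $C^1$ and $w=0$, stationarity gives $h(-b)=\rho h(b)$ and $h(-b)m=0$. At least one of $h(\pm b)$ is positive, so both are. Then $m=0$, a contradiction. ∎

**Lemma 3.** *The functions $\sigma_\pm$ are convex and positively homogeneous, and $P_\pm$ have all exponential moments. If $a_n\to a\ne0$ and $t_n\to\infty$, then each of*
$$P_\pm(a_n^\top x>t_n),\qquad E_\pm\big[(1+\|x\|)^N;\,a_n^\top x>t_n\big],\qquad E_\pm[a_n^\top x-t_n]_+$$
*equals $\exp\{-(1+o(1))(t_n/\sigma_\pm(a))^k/k\}$.*

*Proof.* Homogeneity is immediate from Eq. (1). For subadditivity, split $t$ in the proportions $\sigma_\pm(a):\sigma_\pm(a')$ and use a union bound.

Applying Eq. (1) to the coordinates gives $P_\pm(\|x\|>t)\le e^{-ct^k}$ for large $t$. This yields the exponential moments. It also shows that $P_\pm(|(a_n-a)^\top x|>\varepsilon t_n)$ is eventually below $e^{-Ct_n^k}$ for every $C$, which proves the first estimate. The second follows from Hölder's inequality, with the exponent on the probability close to one. The third quantity lies between $P_\pm(a_n^\top x>t_n+1)$ and a multiple of the second with $N=1$. ∎

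### A.2 Type I. Proof of Proposition 1

Substitute $s=-1+\xi/\tau$. Up to an additive constant and a positive factor, $F$ equals $\Phi^-(\theta)-\Phi^+(\theta)$, where
$$\Phi^\pm(\theta)=E_\pm\int_0^\xi g^\pm(r)\,dr,\qquad g^-(r)=\frac{\tau^\kappa h(1-r/\tau)}{h_0},\qquad g^+(r)=\frac{h(-1+r/\tau)}{h(-1)}.$$
As $\rho\to0$, we have $g^-(r)\to[r]_+^\kappa-\lambda[-r]_+^\kappa$ and $g^+(r)\to1$. Both functions are bounded in absolute value by $C(1+|r|)^N$. So $\Phi^--\Phi^+$ converges pointwise to the function in Eq. (2).

This limit tends to infinity along every ray, since either $P_-(\xi>0)>0$ or $\xi$ is a negative constant. A minimizer has $a\ne0$, because stationarity at $a=0$ would force $m=0$. It is therefore positive on a half-space. The integrand is not affine on any interval that meets $(0,\infty)$, so the minimizer is unique. Lemma 1 gives $\theta_\gamma\to\theta_0$, and the positive region is $\{a_\gamma^\top x\ge\tau-\alpha_\gamma\}$. ∎

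### A.3 Type II. Proof of Proposition 2

Since $th(t)\le\phi(0)$, we have $L(t)\to\infty$. Also, $L$ is continuous and eventually strictly increasing, so $t_\rho$ is well defined for small $\rho$.

If $R>0$, let $T=T(t)$ be any function equivalent to $\eta(t)$, and set $\bar R=R$ and $\iota=1$. If $R=0$, let $T=(kL(t))^{1/k}$, $\bar R=1$ and $\iota=0$. In both cases,
$$T\to\infty,\qquad \eta/T\to\iota,\qquad kL/T^k\to\bar R^{-k}.$$
Substitute $s=-t(1-\xi/T)$, and define $\Phi^\pm$ as in Section A.2 from
$$g^-(r)=\frac{h(t(1-r/T))}{h(t)},\qquad g^+(r)=\frac{h(-t(1-r/T))}{h(-t)}.$$
Up to an additive constant and a positive factor, $F$ equals $q\Phi^--\Phi^+$, where $q=e^{-L(t)}/\rho$.

**Limit of the objective.** We use two facts about a regularly varying function $U$ of index $\nu$ (Bingham et al., 1987, Theorems 1.5.2 and 1.5.6). First, $U(yt)/U(t)\to y^\nu$ locally uniformly in $y>0$. Second, $U(yt)/U(t)\le Cy^N$ for $y\ge1$ and large $t$.

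These facts and the monotonicity of $h$ give $g^+\to1$ and $0\le g^+(r)\le C(1+|r|)^N$. Hence $\Phi^+\to E_+\xi$.

Fix $\varepsilon\in(0,1)$. For $r\le(1-\varepsilon)T$ and large $t$,
$$\log g^-(r)=\int_{1-r/T}^1\eta(ty)\,\frac{dy}y.$$
So $g^-(r)\to e^{\iota r}$, and $g^-(r)\le e^{C_\varepsilon[r]_+}$ on this range. Monotonicity of $h$ and regular variation of $h(-t)$ also give
$$g^-(r)\le Ce^{L(t)}(1+r)^N\ \text{ for } r\ge0,\qquad g^-(r)\ge c_\varepsilon e^{L(t)}\ \text{ for } r\ge(1+\varepsilon)T.$$
By Lemma 3, for $a\neq0$, the event $\{\xi>(1-\varepsilon)T\}$ contributes to $\Phi^-$ at most
$$\exp\Big\{\frac{T^k}k\Big(\bar R^{-k}-\Big(\frac{1-\varepsilon}{\sigma_-(a)}\Big)^k+o(1)\Big)\Big\}.$$
For $a=0$, this event is eventually empty. The event $\{\xi>(1+2\varepsilon)T\}$ contributes at least the same expression with $1+2\varepsilon$ in place of $1-\varepsilon$, and $\int_0^\xi g^-\ge-|\xi|$ everywhere. Taking $\varepsilon$ small and using dominated convergence, we obtain
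$$\Phi^-(\theta)\to\begin{cases}E_-\int_0^\xi e^{\iota r}dr&\text{if }\sigma_-(a)<\bar R,\\ +\infty&\text{if }\sigma_-(a)>\bar R.\end{cases}\tag{6}$$

**Case $R>0$.** Take $t=t_\rho$, so that $q=1$. The limit is $E_-e^\xi-1-E_+\xi$, restricted to $\{\sigma_-(a)\le R\}$. Minimizing over $\alpha$ leaves $\log E_-e^{a^\top x}-a^\top\mu_+$. This function is strictly convex and coercive because $P_-$ has full support. Its gradient at $0$ is $-m\ne0$, so its constrained minimizer is unique and nonzero. Lemma 1 concludes, as the positive region is $\{\xi\ge T\}$.

**Case $R=0$.** Here the limit does not determine $\alpha$, so we treat the intercept separately. Translate $x$ so that $\mu_-=0$; this changes $\tau_\gamma$ by $O(1)$.

Let $\rho\to0$, and let $t$ be any value with $q\in[1/2,2]$. Fix $b=-t$, that is, $\alpha=0$, and minimize over $a$. By Eq. (6), the limit is $-a^\top m$, restricted to $\{\sigma_-\le1\}$. This set is compact and strictly convex, so by Lemma 1 the partial minimizers tend to $a_0$.

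At a partial minimizer, stationarity along $a$ gives
$$qE_-[\xi g^-(\xi)]=E_+[\xi g^+(\xi)]=O(1).$$
Since $\xi g^-(\xi)\ge-|\xi|$, it follows that $E_-[g^-(\xi);\xi>K]\le C/K$ for all $K>0$. On $\{\xi\le K\}$, $g^-(\xi)$ is bounded and tends to $1$. Thus $E_-g^-(\xi)\to1$, and also $E_+g^+(\xi)\to1$. At the partial minimizer we therefore have
$$\partial F/\partial b=\rho\,h(-t)\,(q-1+o(1)).$$
This is a subgradient of the convex function $b\mapsto\min_wF(w,b)$. It has opposite signs for $q=1/2$ and $q=2$. So the optimal intercept itself has $q\in[1/2,2]$, and the argument above applies to it. Finally, $L(t)=\log(1/\rho)+O(1)$ gives $T\sim\tau$. ∎

### A.4 Hinge loss. Proof of Proposition 3

Let $\xi_a=1+a^\top(x-\mu_+)$. The function $f(a)=E_-[\xi_a]_+$ is positive and coercive. For $a\neq a'$, the functions $\xi_a$ and $\xi_{a'}$ have strictly opposite signs on a nonempty open set, so $f$ is strictly convex. As $f(0)=1$ and $\nabla f(0)=-m$, we get $a_0\ne0$ and $0<\rho_c<1$.

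With $s=-1+\xi$, we have
$$F-2\rho=E_-[\xi]_+-\rho E_+\xi+\rho E_+[\xi-2]_+.$$
This is nonnegative if $E_+\xi\le0$. Otherwise $\xi=\xi_a/T$ for some $a$ and some $T>0$. With $\delta=\rho-\rho_c$,
$$F-2\rho=\frac1T\Big(f(a)-\rho_c-\delta+\rho E_+[\xi_a-2T]_+\Big).\tag{7}$$
For $\rho\le1$, the best constant score has $F=2\rho$. If $\delta\le0$, Eq. (7) is nonnegative, so $(0,-1)$ is optimal. It is the only minimizer, by Lemma 2 and because $\rho<1$. If $\rho_c<\rho\le1$, taking $a=a_0$ and $T$ large makes Eq. (7) negative, so $w\ne0$.

Now let $\delta\downarrow0$, and note that $\log\delta\sim\log(\gamma-\gamma_c)$. At the minimizer $(a,T)$, negativity of Eq. (7) gives
$$f(a)-\rho_c<\delta,\qquad\rho E_+[\xi_a-2T]_+<\delta.\tag{8}$$
Hence $a\to a_0$ and $T\to\infty$. Lemma 3 then gives $T\ge(1-o(1))\tau$.

For the reverse bound, evaluate Eq. (7) at $(a_0,(1+\varepsilon)\tau)$. The expectation there is $\delta^{(1+\varepsilon)^k+o(1)}=o(\delta)$, so the value is $-(1-o(1))\delta/((1+\varepsilon)\tau)$. The value at the minimizer is at least $-\delta/T$. Therefore $T\le(1+\varepsilon+o(1))\tau$, and $T\sim\tau$.

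The positive region is $\{\xi_a\ge T\}$. The formula for $v$ follows from Lemma 3. ∎

## B Proofs for the testing asymmetries

### B.1 Proof of Proposition 4

Apply Propositions 1–3 at both corners, together with Lemma 2 and Section A.4. The ROC curve is then a continuous path from $(0,0)$ to $(1,1)$. For every $\gamma_1>\gamma_c$, $u$ is bounded away from zero on $\gamma\ge\gamma_1$.

Put $\ell=\log(1/u)$ and $\chi=\log(v/u)$. By Lemma 3,
$$\ell\sim\frac{\tau^k}{k\sigma_-^k},\qquad\chi=A\tau^k+o(\tau^k).\tag{9}$$

**(a)** Here $\chi<0$ near $\gamma_c$. The point lies strictly below the segment joining the two corners, so it maximizes no function $v-Su$.

**(b)** We use only the following consequence of Eq. (9):
$$\chi\sim D\ell^\nu,\qquad\text{with }D>0,\ \ 0<\nu\le1,\ \text{ and } D<1\text{ if }\nu=1.\tag{10}$$
In the present case, $\nu=1$ and $D=1-(\sigma_-/\sigma_+)^k$.

The curve is compact and $v/u\to\infty$. So for each $S$, the maximum of $v-Su$ is attained and positive. Any maximizer has $0<u<1/S$, which proves the first assertion.

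Now take matched pairs with $\gamma\downarrow\gamma_c$. Comparison with $(0,0)$ gives $\log S\le\chi$. Fix $\varepsilon\in(0,1)$. By continuity, the curve has a point $(u',v')$ with $u'=u^{1-\varepsilon}$, and its training asymmetry also tends to $\gamma_c$. By Eq. (10),
$$\log(v'/v)=\varepsilon\ell-D\big(1-(1-\varepsilon)^\nu\big)\ell^\nu+o(\ell^\nu)\to\infty.$$
Comparison with this point eventually gives $S\ge(v'-v)/(u'-u)\ge v'/(2u')$. Hence $\log S\ge((1-\varepsilon)^\nu+o(1))\chi$. Letting $\varepsilon\to0$ proves that $\log S\sim\chi$.

**(c)** We use two results on o-minimality.

- The real field expanded by Pfaffian functions defined on the whole space, such as $\exp$ and $\psi$, is o-minimal (Wilkie, 1999).
- In an o-minimal structure, a definable function of one variable is $C^1$ and either constant or strictly monotone on some one-sided neighborhood of each endpoint. Its derivative is again definable (van den Dries, 1998, Chapters 3 and 7).

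Under the hypotheses of (c), $F$ has a closed form in arithmetic operations, square roots, $\exp$ and $\psi$. For piecewise polynomial losses, this follows from the formulas for truncated Gaussian moments. For the erf loss $\phi(t)=E[Z-t]_+$, with $Z$ standard normal, it follows from $E\phi(\mu+rZ)=\sqrt{1+r^2}\,\phi(\mu/\sqrt{1+r^2})$.

So the minimizer, $u$ and $v$ are definable functions of $\gamma$. Near the corner, the curve is thus the graph of a definable $C^1$ function $v=V(u)$. The derivative $d\chi/d\ell$ is eventually monotone, so it has a limit. By l'Hôpital's rule, this limit is $\lim\chi/\ell=1-\sigma_-^2/\sigma_+^2$. Therefore
$$\frac{dv}{du}=\frac vu\Big(1-\frac{d\chi}{d\ell}\Big)\sim\frac{\sigma_-^2}{\sigma_+^2}\,\frac vu,$$
and $\log(dv/du)=\chi+O(1)$.

If $\chi\to\infty$, then $V'$ is monotone near $0$ and tends to infinity, so $V$ is concave on an initial arc. A tangent at a point near the corner lies above this arc. On the rest of the curve, $u$ is bounded below, so a steep enough tangent exceeds $1$ there. The point is therefore ROC-consistent. ∎

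### B.2 Limiting case. Proof of Proposition 5

**Correction to the direction.** We first show that, under (i),
$$a_\gamma=a_0+a_1/\tau+o(1/\tau).\tag{11}$$

For the hinge loss, $f$ is smooth near $a_0$. Its Hessian at $a_0$ is the integral of $(x-\mu_+)(x-\mu_+)^\top$ against a positive density on the hyperplane $\{\xi_{a_0}=0\}$. This hyperplane does not contain $\mu_+$, so the Hessian is positive definite. Eq. (8) then gives $a_\gamma-a_0=O(\sqrt\delta)=o(1/\tau)$.

For the other four losses, we claim that the weights of Appendix A satisfy
$$g^-(r)=G(r)+\frac{G_1(r)}\tau+O\Big(\frac{e^{2|r|}}{\tau^2}\Big),\qquad g^+(r)=1-\frac{\omega r}\tau+O\Big(\frac{e^{2|r|}}{\tau^2}\Big).\tag{12}$$
For type II, we use the freedom in Section A.3 to replace $\tau$ by an equivalent $T$.

- *Square and squared hinge.* The weights are $r$ and $1-r/(2\tau)$, or their positive parts.

- *Logistic,* with $\tau=T=t$. The weights are $(1+e^t)/(1+e^{t-r})$ and $(1+e^{-t})/(1+e^{r-t})$. They differ from $e^r$ and $1$ by at most $e^{-t}e^{2|r|}$.

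- *Erf,* with $\tau=T=t^2$. We have $g^-(r)=I(r)/I(0)$, where
$$I(r)=\int_{-\infty}^re^{y-y^2/(2\tau)}dy=e^r\Big(1-\frac{r^2-2r+2}{2\tau}\Big)+O\Big(\frac{e^{2|r|}}{\tau^2}\Big).$$
Also $g^+=(1-\psi(-t)g^-)/\psi(t)$, with $\psi(-t)\le e^{-\tau/2}$.

This proves Eq. (12). Insert it into the stationarity condition $E_-[g^-(\xi)X]=E_+[g^+(\xi)X]$. Since $\theta_\gamma\to\theta_0$, we get
$$E_-[G(\xi_\gamma)X]-E_+X=-\frac1\tau\big(E_-[G_1(\xi_0)X]+\omega E_+[\xi_0X]\big)+o(1/\tau).$$
As a function of $\theta$, the left side vanishes at $\theta_0$. It is differentiable there, with positive definite derivative $E_-[G'(\xi_0)XX^\top]$. This gives Eq. (11), with $a_1$ as in Eq. (4).

**Expansion of the error rates.** Since $-\log\psi(-z)=z^2/2+O(\log z)$,
$$-\log u=\min_i\frac{(\tau_\gamma-a_\gamma^\top\mu^i_-)^2}{2a_\gamma^\top\Sigma^i_-a_\gamma}+O(\log\tau),$$
and similarly for $v$. Eventually, only indices in $I_\pm$ can attain the minima. Under (i), Eq. (11) yields
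$$-\log u=\frac{\tau_\gamma^2}{2\sigma^2}-B_-\tau+o(\tau),\qquad-\log v=\frac{\tau_\gamma^2}{2\sigma^2}-B_+\tau+o(\tau).$$
Under (ii), with common covariance $\Sigma$, the same expansions hold with first term $\tau_\gamma^2/(2a_\gamma^\top\Sigma a_\gamma)$. This needs only $a_\gamma\to a_0$.

In both cases the first terms cancel, so $\chi=B\tau+o(\tau)$. If $B>0$, Eq. (10) holds with $\nu=1/2$. The three arguments of Section B.1 now apply unchanged. ∎

**Single Gaussians.** Stationarity says that the $g^-$-weighted mean of $P_-$ equals the $g^+$-weighted mean of $P_+$. The first lies on the line $\mu_-+\mathbb R\,\Sigma_-a_\gamma$, because $g^-$ depends only on $a_\gamma^\top x$. By Eq. (12), the second is $\mu_+-\omega\Sigma_+a_0/\tau+o(1/\tau)$.

For the three losses of Eq. (5), it follows that $a_1=-\omega\Sigma_-^{-1}\Sigma_+a_0$ up to a multiple of $a_0$. Substituting into $B$ and using $a_0^\top(\Sigma_+-\Sigma_-)a_0=0$ gives Eq. (5).

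In the last column of Table 1, $a_0$ is always a positive multiple of $\Sigma^{-1}m$. For the hinge loss, this follows from $E_-[x\mid\xi_{a_0}>0]=\mu_+$; for the others, it is immediate from Propositions 1 and 2. Hence $B\tau=\Delta\tau/\sigma$, which gives the entries.

## C Proof for arbitrary losses

Suppose that the constants of Proposition 6 exist. In this appendix, $\ell=\log(1/\rho)$, $\rho$ is small, and $Z$ is standard normal.

**Thresholds.** Suppose that $w<0$. Jensen's inequality gives $F(w,b)\ge\phi(-b)+\rho\phi(b+w)$. Since $\phi$ is strictly decreasing on $(-\infty,0]$, this exceeds $F(0,b')$, where $b'$ is the point of $[b+w,b]$ nearest to $0$. So $w>0$.

Write $b=-t$ and $z=t/w$. By Lemma 2, $t$ and $w$ are continuous in $\rho$. As $\rho\to0$, we have $\min F\to\inf\phi$, while $F\ge\inf\phi+u\,(\phi(0)-\inf\phi)$. Thus $u\to0$ and $z\to\infty$, and we may assume $z\ge4$.

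For $\sigma=1$ we have $\log S=z-1/2$, and for $\sigma=2$ we have $\log S\sim3z^2/8$. The hypothesis therefore implies
$$z\ge c\,\ell\quad(\sigma=1),\qquad z\le C\sqrt\ell\quad(\sigma=2).\tag{13}$$

**Bounds on the weights.** Stationarity gives $Eh(t-wZ)=\rho Eh(-t+w-\sigma wZ)=:M$ and
$$E[Zh(t-wZ)]+\sigma\rho\,E[Zh(-t+w-\sigma wZ)]=M.$$
Both terms on the left are positive, because $h$ is nonincreasing and nonconstant. So $M>0$. The two functions
$$g(y)=h(t-wy)/M\qquad\text{and}\qquad g(y)=\rho h(-t+w-\sigma wy)/M$$
are nondecreasing. They satisfy $Eg(Z)=1$ and $E\big[|Z|\,|g(Z)-g(0)|\big]=E[Zg(Z)]\le1$.

For such a function, restricting the last expectation to a tail gives $|g(y)-g(0)|\le1/\psi'(y)$. Hence $E|g(Z)-g(0)|\le1+1/\psi'(1)$, which bounds $g(0)$ and then $g(3)$. Also,
$$1\le g(2)+E[g(Z)-g(0);Z>2]\le g(2)+\tfrac12.$$
Applying these bounds to both functions, we obtain
$$\frac M2\le h(t-2w)\le h(t-3w)\le CM,\qquad c\rho\,h(-t/2)\le M\le2\rho\,h(-2t).\tag{14}$$

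Let $t_*=\sup\{y:h(y)>0\}\in(0,\infty]$ and $r=t-2w$. Then $t/2\le r<t_*$. By Eq. (14) and polynomial growth,
$$\ell\le\Lambda(r):=C+N\log(1+r)-\log h(r).$$
Here we fix the constants so that $\Lambda\geq1$. The function $\Lambda$ is finite and nondecreasing on $[0,t_*)$. It follows that $\Lambda$ is unbounded and that $r\to t_*$ as $\rho\to0$. By continuity, $r$ takes every value in some interval $[r_0,t_*)$ with $r_0>0$.

**The problem $\sigma=2$ forces slow decay.** By Eq. (13), $w/r\ge1/z\ge c/\sqrt{\Lambda(r)}$. By Eq. (14), $h(r-w)\le Ch(r)$. Thus, for all $r\in[r_0,t_*)$,
$$\Lambda\big(re^{-c/\sqrt{\Lambda(r)}}\big)\ge\Lambda(r)-C.$$
Iterate this inequality, starting from $r$. Each step lowers the logarithm of the argument by at least $c/\sqrt{\Lambda(r)}$. So the argument falls below $r_0$ within $1+c^{-1}\sqrt{\Lambda(r)}\log(r/r_0)$ steps, and
$$\Lambda(r)\le C+C\sqrt{\Lambda(r)}\,\log(r/r_0).$$
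Hence $\Lambda(r)\le C(1+\log^2(r/r_0))$. Since $\Lambda$ is unbounded, $t_*=\infty$ and $h>0$ everywhere. Using also $th(t)\le\phi(0)$, we conclude that $L(t)=\log(h(-t)/h(t))$ satisfies
$$\log t-C\le L(t)\le C\log^2t\qquad\text{for large }t.\tag{15}$$

**Slow decay fails for $\sigma=1$.** Since $t_*=\infty$, the optimal $t$ for this problem tends to infinity and takes all large values. Eq. (14) gives $\ell\ge L(t/2)-C$, so Eq. (13) gives $z\ge cL(t/2)$.

Let $H(y)=L(e^y)$, a nondecreasing function. By Eq. (15), it tends to infinity and grows at most polynomially. So along some sequence of integers $n$,
$$H(n+2)-H(n-1)=o(H(n-1)).$$
We use the Hardy–Littlewood inequality: for a finite measure $\nu$ on $\mathbb R$, the set where $\sup_{s>0}\nu([y-s,y+s])/(2s)>K$ has length at most $3\nu(\mathbb R)/K$. Applied to $dH$ on $(n-1,n+2)$, it provides $y_n\in[n,n+1]$ and $\varepsilon_n\to0$ such that
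$$H(y_n+s)-H(y_n-s)\le\varepsilon_nH(n-1)\,s\qquad(0<s<1).$$
Choose $\rho$ so that $t=e^{y_n}$. Then $z\ge cH(n-1)$. Consider the two ratios
$$W_-(x)=\frac{h(t(1-x/z))}{h(t)},\qquad W_+(x)=\frac{h(-t(1-x/z))}{h(-t)}.$$
The functions $-\log h(e^y)$ and $\log h(-e^y)$ are nondecreasing and sum to $H$, so their increments are bounded by those of $H$. Therefore $|\log W_\pm(x)|\le C\varepsilon_n|x|$ for $|x|\le z/2$.

For $|x|>z/2$, polynomial growth gives
$$W_\pm(x)\le C(1+t|x|)^Ne^{L(t)}\le e^{C|x|},$$
because $\log t-C\le L(t)\le H(n+2)\le Cz$.

By dominated convergence, the $W_-$-weighted mean of $P_-$ tends to $0$, and the $W_+$-weighted mean of $P_+$ tends to $1$. Stationarity says that these two means are equal. This contradiction proves Proposition 6. ∎
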